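# Separating Prediction Mistakes from Preferences When Decision Makers Learn from Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A judge who often detains a certain type of defendant may overestimate their risk or may dislike releasing them. The existing test for prediction mistakes separates the two by excluding characteristics from utility and bounding the missing outcomes. I show that if the decision maker learns from outcomes, the order of her decisions can replace both restrictions. I assume that she revises her beliefs only on seeing an outcome, in small steps that she expects to average zero; that her choices respond to these revisions, smoothly and without a strong trend; and that her preferences move slowly and do not react to the latest case. Her utility may depend on every characteristic and on her private information. For a binary outcome, a ratio of two lead–lag statistics from her own record estimates a weighted average of her perceived odds relative to the true odds. The error is of order $T^{-1/4}$, where $T$ is the sum of her step sizes, and this rate is minimax optimal. If her mistake converges, it is point identified. If it also persists, and she reads her private information correctly and uses a fixed threshold, the threshold is point identified too. The results cover Bayesians with a misspecified logistic model and taste shocks who converge to a sufficiently stable steady state, although for them $T$ grows only logarithmically.

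## 1 Introduction

Suppose a judge detains young defendants far more often than their conduct on release seems to warrant. Does she overestimate their risk, or does she mind their misconduct more? If she is wrong, by how much? The same questions arise for a doctor who orders too few tests and for a lender who rejects profitable applicants. The answers determine whether better predictions would change decisions (Kleinberg et al., 2018; Mullainathan and Obermeyer, 2022), and whether a disparity reflects error or prejudice (Arnold, Dobbie and Yang, 2018).

Choice frequencies alone cannot settle these questions. Doubling the perceived odds of misconduct and halving its cost changes no decision. Rambachan (2022) shows what it takes to make progress with such data. The researcher must exclude some characteristics from the utility function, and must also bound the outcomes of those who were detained. With both restrictions, one obtains bounds on the mistake about one type of defendant relative to the mistake about another. Yet which characteristics enter utility is often the very point in dispute (Canay, Mogstad and Mountjoy, 2020).

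This paper uses information that frequencies discard, namely the order in which decisions were made. Suppose a judge releases a defendant who fails with probability $p$, while she puts the probability at $q$. If she learns from the outcome and does not expect her own beliefs to move, then a failure tightens her later decisions by some amount $\kappa(1-q)$, and a success eases them by $\kappa q$. Failures actually arrive with frequency $p$. Hence

$$\frac{\text{expected easing from successes}}{\text{expected tightening from failures}}=\frac{(1-p)\,\kappa q}{p\,\kappa(1-q)}=\frac{q/(1-q)}{p/(1-p)}. \tag{1}$$

The right side is her prediction mistake. Her preferences, her learning rule and her choice of whom to release all cancel.

It is not clear that the left side can be measured. We see a single history. Each reaction is tiny, and for a Bayesian it vanishes with experience. Her unobserved leniency also wanders, and a lenient period produces both many observed outcomes and few subsequent detentions. This confound is as large as the effect of interest. I remove it by using the fact that, over short horizons, the confound is symmetric in time and learning is not.

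The paper has four main results. They concern a decision maker who revises her beliefs in small steps and only on seeing outcomes, whose choices respond smoothly and show no strong trend, and whose preferences move slowly and do not react to the latest case.

First, I construct an estimator of a weighted average of (1) with error of order $T^{-1/4}$, where $T$ is the sum of her step sizes (Theorem 3.1). The bound holds in finite samples. It requires no model of her beliefs, no instrument and no bound on the missing outcomes. Utility may depend on all characteristics and on private information, and may drift over time.

Second, suppose the steps are of order $t^{-a}$ for an unknown $a\in(1/3,1]$ and her mistake converges. Then the limit is point identified from her record alone (Theorem 3.2). If the mistake does not vanish, and she reads her private information correctly and uses a fixed threshold, then that threshold is identified as well (Corollary 3.1). Beliefs and preferences are then separately recovered.

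Third, no estimator improves on the rate $T^{-1/4}$ over this class (Theorem 4.1). None of the three substantive assumptions can be dropped (Proposition 4.1).

Fourth, I verify the assumptions for Bayesians with a misspecified logistic model and smooth taste shocks, under a stability condition on their steady state (Theorem 5.1). Their mistakes can persist forever and are invisible in long-run frequencies. They are nonetheless identified, because the fluctuations around the steady state die out just slowly enough.

These are results about what a record can reveal in principle. They say nothing about a decision maker who never learns, and the optimal rate is slow. I do not offer an empirical application.

The closest work is Rambachan (2022), which builds on Caplin and Martin (2015). I adopt its screening setting and its measure of mistakes. Its analysis covers decision makers who do not learn, and mine trades its two restrictions for assumptions on learning. Bohren et al. (2019), Hull (2021) and Martin and Marx (2022) explain why static data confound tastes with inaccurate beliefs.

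The idea that updating can separate beliefs from state-dependent utility comes from decision theory. Lu (2019) uses stochastic choice under different sources of information, and Tsakas (2023) elicits conditional beliefs about a proxy in which the agent has no further stake. Augenblick and Rabin (2021) test the martingale property on observed beliefs. Bohren, Imas and Rosenberg (2019) detect biased beliefs through reversals of discrimination along sequences of evaluations. Guo et al. (2021) recover rewards from one trajectory of a known bandit algorithm. Identity (1) itself is elementary, and resembles reading a risk-neutral probability off the up and down moves of a price. To my knowledge, it is new that the mistake can be recovered from one selectively labeled record when preferences, information and the learning rule are all unknown, as is the optimal rate.

The technical ingredients also have precedents. Signed areas are a known measure of lead and lag (Baryshnikov and Schlafly, 2016). The exponent $1/4$ appears in the estimation of a diffusion observed with noise (Gloter and Jacod, 2001). Logarithmic rates arise in regressions with adaptive learning (Christopeit and Massmann, 2018). Section 5 applies standard stochastic approximation arguments (Pelletier, 1998) to misspecified learning (Esponda and Pouzo, 2016; Esponda, Pouzo and Yamamoto, 2021; Heidhues, Kőszegi and Strack, 2021).

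## 2 Expected utility maximization with learning

### 2.1 Setting and observable data

One decision maker hears cases $t=1,\dots,n$. The cases $(X_t,V_t,Y_t^*)$ are independent draws from a distribution $P$. The characteristics $X_t\in\mathcal X$ and the outcome $Y_t^*\in\mathcal Y$ take finitely many values. The variable $V_t$ is unrestricted. It contains private signals, taste shocks, and any recorded characteristics on which the researcher does not wish to condition. Write $p(y\mid x,v)$ for the true conditional distribution of the outcome.

The decision maker sees $(X_t,V_t)$ and chooses $C_t\in\{0,1\}$. The outcome is revealed only if $C_t=1$. The *record* of case $t$ is

$$Z_t=\begin{cases}(X_t,Y_t^*)&\text{if }C_t=1,\\ (X_t,\varnothing)&\text{if }C_t=0,\end{cases}$$

and takes values in a finite set $\mathcal Z$. The researcher observes the sequence $Z_1,\dots,Z_n$ and nothing else. I call the two choices release and detention. For a binary outcome, I call $Y^*=1$ a failure.

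### 2.2 Behavioral model

The decision maker enters case $t$ with a state $\theta_{t-1}$ and a utility function $u_{t-1}(c,y;x,v)$. The state lies in a convex subset $\Theta$ of a normed space and determines her forecast $q_{t-1}(y\mid x,v)$. She maximizes expected utility at this forecast, with a fixed rule for ties.

Let $F(\theta,u)\in\mathbb R^{\mathcal Z}$ be the resulting distribution of the record, and let $f_t=F(\theta_t,u_t)$. The space $\mathbb R^{\mathcal Z}$ carries the maximum norm. Let $\mathcal F_t$ contain all cases, states and utility functions through date $t$. Case $t$ is independent of $\mathcal F_{t-1}$. The symbol $\mathbb E_{t-1}$ denotes the true conditional expectation given $\mathcal F_{t-1}$.

**Definition 1.** A *schedule* is a deterministic sequence $\gamma_t\in(0,1]$ with $0\le 1/\gamma_{t+1}-1/\gamma_t\le1$. Its *total* is $T=T_n=\sum_{t\le n}\gamma_t$.

The schedule gives the order of magnitude of her revisions. Examples are a constant and $\gamma_t=t^{-a}$ for $a\in(0,1]$. Fix a schedule and a constant $L\ge1$.

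**Assumption 1** (Coherent learning)**.** There is an $\mathcal F_{t-1}$-measurable function $H_t$, with $\theta_{t-1}+H_t(x,v,y)\in\Theta$, such that $\theta_t=\theta_{t-1}+C_tH_t(X_t,V_t,Y_t^*)$ and

$$\sum_y q_{t-1}(y\mid x,v)\,H_t(x,v,y)=0\quad\text{for all }x,v. \tag{2}$$

Split the change in behavior $f_t-f_{t-1}$ into a part due to beliefs and a part due to preferences:

$$\Delta_t^\theta=F(\theta_t,u_t)-F(\theta_{t-1},u_t),\qquad \Delta_t^u=F(\theta_{t-1},u_t)-F(\theta_{t-1},u_{t-1}).$$

The *trend* is $d_t=|\mathbb E_{t-1}\Delta_t^\theta|+|\mathbb E_{t-1}\Delta_t^u|$. Write $\|H_t\|=\sup_{x,v,y}\|H_t(x,v,y)\|$. All such quantities are taken to be measurable.

**Assumption 2** (Choices and preferences)**.**

(i) For each $\theta\in\Theta$ and each utility function $u$ she may hold, there is a linear map $DF(\theta,u)$ of norm at most $L$ such that, for all $\theta'\in\Theta$,
$$|F(\theta',u)-F(\theta,u)-DF(\theta,u)(\theta'-\theta)|\le L\|\theta'-\theta\|^2.$$

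(ii) Given $\mathcal F_{t-1}$, the utility function $u_t$ is independent of case $t$. Moreover $|\Delta_t^u|\le L\gamma_t$.

**Assumption 3** (Small steps and no strong trend)**.** (i) $\|H_t\|\le L\gamma_t$. (ii) $\mathbb E\sum_{t\le n}d_t^2/\gamma_t^2\le LT$.

**Example** (Bayesian learning)**.** She has an arbitrary prior over models of $Y^*$ given $(X,V)$, and regards the arrival of a case as uninformative about the model. Take $\theta_t$ to be her forecast function. Then (2) is the law of iterated expectations. It holds whether or not the truth is in the support of her prior. ▲

**Example** (Error correction)**.** The outcome is binary, $\theta_t$ is a vector, and $H_t=\gamma_tG(\theta_{t-1},x,v)\,(y-q_{t-1}(1\mid x,v))$ for a bounded function $G$. Then (2) and Assumption 3(i) hold. Stochastic gradient descent on the logistic loss with bounded features is a special case. ▲

#### 2.2.1 Interpreting the assumptions

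Equation (2) says that she does not expect her own state to move. It does not say that her expectations are right. It rules out a decision maker who overweights failures when updating, or whose beliefs decay toward a fixed anchor.

Assumption 2(ii) is an exclusion restriction of a different kind from that in Rambachan (2022). It excludes the previous defendant's case from her preferences over the next one. It holds whenever the utility function is fixed, as it is in that paper. It would fail if a failure immediately made her more afraid of blame. Physicians do change their testing after a recent diagnosis (Ly, 2021), and these two assumptions require such reactions to be coherent learning.

Assumption 3(ii) requires the predictable part of a step to be of order $\gamma_t^{3/2}$ on average. Over $1/\gamma_t$ cases, the trend then moves her no further than chance does. Lemma 5.1 derives a pathwise version of this condition near a sufficiently stable steady state. Mistakes can persist at such a state because errors about different cases pull her in opposite directions.

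#### 2.2.2 Responses and prediction mistakes

The first-order *response* of her behavior to outcome $y$ in a released case $(x,v)$ is

$$r_t(x,v,y)=\mathbb E_{t-1}\big[DF(\theta_{t-1},u_t)H_t(x,v,y)\big]\in\mathbb R^{\mathcal Z}.$$

The expected effect of records of type $z$ on the later frequency of $z'$ is

$$\rho_t(z,z')=\mathbb E_{t-1}\big[1\{Z_t=z\}\,C_t\,r_t(X_t,V_t,Y_t^*)(z')\big].$$

It is zero when $z$ is a detention.

Whenever the outcome is binary, I write $p$ and $q$ for the true and forecast probabilities of failure and assume that both lie in $(0,1)$. Her *prediction mistake* is

$$\delta_t(x,v)=\frac{q_{t-1}(x,v)/(1-q_{t-1}(x,v))}{p(x,v)/(1-p(x,v))}.$$

Suppose she reads her private information correctly, meaning that she knows the distribution of $V$ given $(X,Y^*)$. Then by Bayes' rule $\delta_t(x,v)$ does not depend on $v$. It equals the parameter $\delta(x)$ of Rambachan (2022, Section 4.2.1), and her beliefs about cell $x$ are accurate exactly when it equals one.

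For a fixed cell $x$, abbreviate the records $(x,1),(x,0),(x,\varnothing)$ to $1,0,\varnothing$. Let $\kappa_t^z(x,v)=r_t(x,v,1)(z)-r_t(x,v,0)(z)$.

**Lemma 2.1.** *Let the outcome be binary and let Assumptions 1 and 2 hold. For every $z\in\mathcal Z$,*

$$\begin{aligned}\rho_t(1,z)&=\mathbb E_{t-1}\big[1\{X_t=x\}C_t\,\kappa_t^z\,p(1-q_{t-1})\big],\\ \rho_t(0,z)&=-\mathbb E_{t-1}\big[1\{X_t=x\}C_t\,\kappa_t^z\,p(1-q_{t-1})\,\delta_t\big],\end{aligned}$$

*where the functions are evaluated at $(x,V_t)$.*

Define

$$w_t(x)=\rho_t(1,\varnothing),\qquad \delta_t(x)=-\rho_t(0,\varnothing)/\rho_t(1,\varnothing),$$

the latter when $w_t(x)\ne0$. If she reads her private information correctly, Lemma 2.1 says that $\delta_t(x)$ is exactly her mistake in cell $x$. Otherwise it is a weighted average of $\delta_t(x,v)$ over released cases. The weights are nonnegative if $\kappa_t^\varnothing\ge0$, that is, if a failure does not make her more lenient toward that cell than a success does.

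## 3 Identifying prediction mistakes from the order of decisions

### 3.1 Estimation result

A *spell* consists of three consecutive blocks of cases with a common length $h$. Let $N^1,N^2,N^3\in\mathbb R^{\mathcal Z}$ count the records in the three blocks. For two vectors, write $(U\wedge U')(z,z')=U(z)U'(z')-U(z')U'(z)$. Given a family of disjoint spells, define

$$A=\sum_{\text{spells}}\frac1h\,(N^2-N^1)\wedge(N^3-N^1),\qquad R=\sum_{t\text{ in a middle block}}\rho_t .$$

The matrix $A$ is observed, and $R$ is not. Each term of $A(z,z')$ is proportional to the signed area of the triangle with vertices $(N^i(z),N^i(z'))$. It changes sign when time is reversed, and tends to be positive when $z$ leads $z'$.

**Lemma 3.1.** *Let Assumptions 1–3 hold. Take $J$ deterministic disjoint spells and $\varepsilon\le1$ such that $h\gamma_t\le\varepsilon$ for every case $t$ in every spell. There is a constant $K$, depending only on $L$, such that for all $z,z'$,*

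$$\mathbb E\,\big|A(z,z')-R(z,z')+R(z',z)\big|\le K\big(J^{1/2}+\varepsilon^{3/2}J+\varepsilon^{1/2}T\big). \tag{3}$$

If $z'$ is a detention, then $R(z',z)=0$, so the area measures the effect of $z$ alone. The missing data problem helps here, since it supplies a record from which the decision maker learns nothing.

For $T\ge1$, define the *standard spells* as follows. Set $\varepsilon=T^{-1/2}$ and begin at the first $t$ with $\gamma_t\le\varepsilon$. Give a spell that begins at $t$ the block length $h=\lfloor\varepsilon/\gamma_t\rfloor$. Lay spells end to end until the next one does not fit. For a binary outcome and a fixed cell $x$, let

$$\hat\delta(x)=-\frac{A(0,\varnothing)}{A(1,\varnothing)},\qquad W(x)=R(1,\varnothing),\qquad \bar\delta(x)=-\frac{R(0,\varnothing)}{R(1,\varnothing)}.$$

By Lemma 2.1, $\bar\delta(x)$ is a weighted average of her mistakes in cell $x$ over the middle blocks, and $W(x)$ is the total weight.

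**Theorem 3.1.** *Let the outcome be binary, let Assumptions 1–3 hold with $T\ge1$, and use the standard spells. For each $c>0$ there is a constant $K$, depending only on $L$ and $c$, such that for all $b>0$,*

$$\mathbb P\Big(W(x)\ge cT\ \text{ and }\ |\hat\delta(x)-\bar\delta(x)|>b\,T^{-1/4}\Big)\le K\big(b^{-1}+T^{-1/4}\big).$$

The condition $W(x)\ge cT$ plays the role of a first stage: her decisions must actually respond to outcomes. It can be checked, because $A(1,\varnothing)$ estimates $W(x)$. Neither her beliefs nor her preferences need to converge.

### 3.2 Separating beliefs from preferences

Theorem 3.1 uses the order of magnitude of her steps. Identification does not require even this. Consider an infinite career with $\gamma_t=t^{-a}$.

**Definition 2.** The career is *regular* if $\|H_t\|=O(\gamma_t)$ and $\sum_{t\le n}d_t^2/\gamma_t^2=O(T_n)$. For a binary outcome, cell $x$ is *responsive* if $\liminf_t w_t(x)/\gamma_t>0$. It has *marginal failure rate* $m(x)$ if $\sup_v|\kappa_t^1(x,v)+m(x)\kappa_t^\varnothing(x,v)|=o(\gamma_t)$.

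These are properties of the realized path. Regularity is the pathwise form of Assumption 3. The marginal failure rate is the true failure rate among the cases whose decisions are switched by a small revision of her beliefs.

For $k=1,2,4,\ldots$ up to $n$, let $A_k$ be computed from spells laid end to end from case $k$, where a spell that begins at $t$ has $h=\lfloor t/k\rfloor$. Select the largest $k$ for which $A_k(1,\varnothing)\ge(k\log n)^{2/3}$, and set

$$\hat\delta_n(x)=-\frac{A_k(0,\varnothing)}{A_k(1,\varnothing)},\qquad \hat m_n(x)=\frac{A_k(1,\varnothing)-A_k(0,1)}{A_k(1,\varnothing)+A_k(0,\varnothing)}.$$

An estimator that is undefined is set to zero. These estimators depend only on the record.

**Theorem 3.2.** *Let the outcome be binary, and let Assumptions 1 and 2 hold with $\gamma_t=t^{-a}$ for some unknown $a\in(1/3,1]$. Consider the event that the career is regular, cell $x$ is responsive, and $\delta_t(x)$ has a limit $\delta(x)\in(0,\infty)$. On this event:*

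*(i) $\hat\delta_n(x)\to\delta(x)$ in probability.*

*(ii) If $\delta(x)\ne1$ and the cell has a marginal failure rate $m(x)$, then $\hat m_n(x)\to m(x)$ in probability.*

**Corollary 3.1.** *In Theorem 3.2, suppose that her mistake in cell $x$ does not depend on $v$ and is continuous in $\theta$. Suppose that she releases in this cell exactly when her forecast is at most a fixed threshold $\tau(x)\in(0,1)$. On the same event, the cell has a marginal failure rate, and*

$$\frac{\tau(x)}{1-\tau(x)}=\delta(x)\,\frac{m(x)}{1-m(x)}. \tag{4}$$

*Hence $\delta(x)$ and $\tau(x)$ are both point identified whenever $\delta(x)\neq1$.*

A marginal outcome test compares $m(x)$ across groups, and so mixes prejudice with error. Equation (4) splits the two. The role of $\delta(x)\ne1$ is intuitive. When she is wrong about a cell, a chance run of cases from that cell moves her beliefs in a predictable direction. The random arrival of cases then serves as an instrument for her leniency.

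### 3.3 Many outcomes and delayed outcomes

With more than two outcomes, her mistake in cell $x$ is a vector of positive weights $\omega(y)$, as in Rambachan (2022, Theorem 4.3). The ratio $\omega(y)/\omega(y')$ is her perceived odds of $y$ against $y'$ divided by the true odds. Let $A_x$ and $R_x$ be the matrices with rows indexed by $x'$, columns indexed by $y$, and entries $A((x,y),(x',\varnothing))$ and $R((x,y),(x',\varnothing))$.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold with $\gamma_t=t^{-a}$ for a known $a\in(1/3,1]$, and use the standard spells. Consider the event that the career is regular, that*

$$q_t(y\mid x,v)\to\frac{\omega(y)p(y\mid x,v)}{\sum_{y'}\omega(y')p(y'\mid x,v)}\quad\text{uniformly in }v,$$

*and that the second smallest eigenvalue of $R_x^\top R_x/T^2$ is bounded away from zero for large $n$. On this event, a unit eigenvector for the smallest eigenvalue of $A_x^\top A_x$ converges in probability, up to sign, to $\omega/\|\omega\|_2$.*

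The model so far reveals each outcome before the next case. This suits a medical test better than a bail hearing, but a fixed delay is harmless.

**Proposition 3.2.** *Suppose that outcomes reach her $D$ cases late, so that $C_t$ is chosen at the state $\theta_{\max\{t-1-D,0\}}$, while Assumptions 1–3 continue to describe $\theta_t$ and $u_t$. If $\sum_{t\le n}\gamma_t^2\le L$, then Theorem 3.1 holds with a constant that also depends on $D$.*

## 4 How much can a record reveal?

The rate in Theorem 3.1 balances two errors. Short blocks give noisy counts, and long blocks leave room for other changes in behavior. The next result shows that no method escapes this trade-off.

**Theorem 4.1.** *There are absolute constants $L$ and $c>0$ with the following property. For every schedule with $T\ge6$ and $\gamma_1\le cT^{-1/2}$, there are two decision makers who face the same $P$ with a binary outcome, satisfy Assumptions 1–3, and have $\kappa_t^\varnothing>0$ in a cell $x$. Every estimator $\tilde\delta$ based on the record satisfies, for at least one of them,*

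$$\mathbb P\Big(W(x)\ge cT\ \text{ and }\ |\tilde\delta-\bar\delta(x)|\ge c\,T^{-1/4}\Big)\ge\frac14 .$$

The schedule $t^{-a}$ with $a\in(1/3,1]$ qualifies for large $n$ once we drop an initial segment that carries a vanishing share of $T$.

Together, Theorems 3.1 and 4.1 show that the effective sample size is the total amount of revision $T$. With constant steps it is $n\gamma$. With steps $1/t$ it is about $\log n$. Precise estimates are therefore likely to require many decision makers. The proof of Lemma 3.1 allows this: for independent careers, (3) holds for the summed statistics, with $J$ and $T$ replaced by their totals.

The same construction shows that each substantive assumption is needed.

**Proposition 4.1.** *Let $\gamma_t=1/(t+t_0)$ with $t_0$ large. There is a decision maker who satisfies Assumptions 1–3 for all $n$, is responsive in a cell $x$, and has $\delta_t(x,v)\to1$ in probability. Now drop any one of (2), the independence in Assumption 2(ii), and Assumption 3(ii). Then there is a second decision maker who satisfies all the remaining conditions and has $\delta_t(x,v)\to11/9$ in probability. The laws of their infinite records are within total variation distance $1/4$.*

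## 5 Are the mistakes of a Bayesian identified?

It remains to show that familiar learners have regular careers. The main condition follows from local stability.

**Lemma 5.1.** *Let $e_t$ be an adapted sequence of vectors, and let $B$ be a matrix whose eigenvalues have real parts above $1/2$. Consider the event that $e_t\to0$, that $|e_t-e_{t-1}|$ has an $\mathcal F_{t-1}$-measurable bound of order $\gamma_t$, and that*

$$\mathbb E_{t-1}[e_t-e_{t-1}]=-\gamma_t\big(Be_{t-1}+o(|e_{t-1}|)+O(\gamma_t^{1/2})\big).$$

*Almost surely on this event, $\sum_{t\le n}|e_{t-1}|^2=O(T_n)$.*

Consider an error-correcting learner with fixed utility who satisfies Assumption 2. Suppose her mean revision, divided by $\gamma_t$, vanishes at $\theta^*$ and has Jacobian $-B$ there. Then $d_t=O(\gamma_t|\theta_{t-1}-\theta^*|+\gamma_t^2)$ near $\theta^*$. With $B$ as in the lemma, her career is regular almost surely on the event $\theta_t\to\theta^*$.

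Now consider an exact Bayesian. The outcome is binary and $V=(S,\epsilon)$. Here $S$ is a private signal. The taste shock $\epsilon$ is independent of $(X,S,Y^*)$ and has a positive, bounded, Lipschitz density $\psi$ on $\mathbb R$. She believes that the probability of failure is

$$\Lambda_\beta(x,s)=\frac{1}{1+\exp\{-b(x,s)-g(x)^\top\beta\}}$$

for some $\beta\in\mathbb R^d$, over which she has a nondegenerate Gaussian prior. The function $b$ is bounded, and the vectors $g(x)$ are nonzero and span $\mathbb R^d$. She updates by Bayes' rule on the outcomes she sees. She releases when her forecast is at most $\tau(X,S)+\epsilon$, where $\tau$ is bounded. The researcher knows none of $b,g,\tau,\psi$ or the prior.

The function $b$ is the part of her assessment that she never questions. If $g\equiv1$, for example, she learns only an overall base rate and keeps every stereotype contained in $b$.

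Let $\pi_\beta(x,s)=\mathbb P(\epsilon\ge\Lambda_\beta(x,s)-\tau(x,s))$ and $\psi_\beta=\psi(\Lambda_\beta-\tau)$. A *steady state* is a zero of

$$\sigma(\beta)=\mathbb E[\pi_\beta\,(p-\Lambda_\beta)\,g].$$

This is the Berk–Nash condition of Esponda and Pouzo (2016). The Jacobian of $\sigma$ is $M-I$, where

$$I(\beta)=\mathbb E[\pi_\beta\Lambda_\beta(1-\Lambda_\beta)gg^\top],\qquad M(\beta)=\mathbb E[\psi_\beta\Lambda_\beta(1-\Lambda_\beta)(\Lambda_\beta-p)gg^\top].$$

The matrix $M$ measures the feedback from her beliefs to the sample she gets to see. Call a steady state *strongly stable* if $I-2M$ is positive definite there.

**Theorem 5.1.** *In this model, suppose the steady states are isolated. Then her posterior mean converges almost surely to a steady state $\beta^*$. Almost surely on the event that $\beta^*$ is strongly stable, her career is regular with $a=1$, every cell is responsive and has a marginal failure rate, and*

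$$\delta_t(x)\to\delta(x)=\frac{\mathbb E[\pi_{\beta^*}\Lambda_{\beta^*}(1-p)\mid X=x]}{\mathbb E[\pi_{\beta^*}\,p\,(1-\Lambda_{\beta^*})\mid X=x]}.$$

*Assumptions 1 and 2 hold, so $\hat\delta_n(x)\to\delta(x)$ in probability on that event.*

A steady state is strongly stable if $(\psi_\beta/\pi_\beta)(\Lambda_\beta-p)<1/2$ there for all $(x,s)$. That is, her overprediction times the hazard rate of the taste shock must be below one half. If the hazard rate never exceeds $1/2$, then every steady state is strongly stable and hence isolated. The theorem then applies with probability one, however large her mistakes are. I do not know whether identification extends to steady states that are stable but not strongly stable.

## 6 Conclusion

A preference and a prediction mistake can produce the same choices, but they differ in which outcomes surprise the decision maker. Under coherent learning, smooth responses, no strong trend, and preferences that do not react to the latest case, this difference identifies the mistake from her own record. Total revision determines how precisely it can be measured.

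Two questions stand out. One is how much faster the rate becomes when preferences are known to be fixed, since the lower bound uses drifting preferences. The other is what can be identified when she also learns from the cases she detains, or forgets toward a fixed anchor.

## References

Arnold, David, Will Dobbie, and Crystal Yang. 2018. "Racial Bias in Bail Decisions." *Quarterly Journal of Economics*, 133(4).

Augenblick, Ned, and Matthew Rabin. 2021. "Belief Movement, Uncertainty Reduction, and Rational Updating." *Quarterly Journal of Economics*, 136(2).

Baryshnikov, Yuliy, and Emily Schlafly. 2016. "Cyclicity in Multivariate Time Series and Applications to Functional MRI Data." *IEEE Conference on Decision and Control*.

Bohren, J. Aislinn, Kareem Haggag, Alex Imas, and Devin G. Pope. 2019. "Inaccurate Statistical Discrimination: An Identification Problem." NBER Working Paper 25935.

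Bohren, J. Aislinn, Alex Imas, and Michael Rosenberg. 2019. "The Dynamics of Discrimination: Theory and Evidence." *American Economic Review*, 109(10).

Canay, Ivan, Magne Mogstad, and Jack Mountjoy. 2020. "On the Use of Outcome Tests for Detecting Bias in Decision Making." NBER Working Paper 27802.

Caplin, Andrew, and Daniel Martin. 2015. "A Testable Theory of Imperfect Perception." *Economic Journal*, 125.

Christopeit, Norbert, and Michael Massmann. 2018. "Estimating Structural Parameters in Regression Models with Adaptive Learning." *Econometric Theory*, 34(1).

Esponda, Ignacio, and Demian Pouzo. 2016. "Berk–Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models." *Econometrica*, 84(3).

Esponda, Ignacio, Demian Pouzo, and Yuichi Yamamoto. 2021. "Asymptotic Behavior of Bayesian Learners with Misspecified Models." *Journal of Economic Theory*, 195.

Gloter, Arnaud, and Jean Jacod. 2001. "Diffusions with Measurement Errors. I. Local Asymptotic Normality." *ESAIM: Probability and Statistics*, 5.

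Guo, Wenshuo, Kumar Krishna Agrawal, Aditya Grover, Vidya Muthukumar, and Ashwin Pananjady. 2021. "Learning from an Exploring Demonstrator: Optimal Reward Estimation for Bandits." arXiv:2106.14866.

Hall, Peter, and Christopher C. Heyde. 1980. *Martingale Limit Theory and Its Application.* Academic Press.

Heidhues, Paul, Botond Kőszegi, and Philipp Strack. 2021. "Convergence in Models of Misspecified Learning." *Theoretical Economics*, 16(1).

Hull, Peter. 2021. "What Marginal Outcome Tests Can Tell Us About Racially Biased Decision-Making." NBER Working Paper 28503.

Kleinberg, Jon, Himabindu Lakkaraju, Jure Leskovec, Jens Ludwig, and Sendhil Mullainathan. 2018. "Human Decisions and Machine Predictions." *Quarterly Journal of Economics*, 133(1).

Lu, Jay. 2019. "Bayesian Identification: A Theory for State-Dependent Utilities." *American Economic Review*, 109(9).

Ly, Dan P. 2021. "The Influence of the Availability Heuristic on Physicians in the Emergency Department." *Annals of Emergency Medicine*, 78(5).

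Martin, Daniel, and Philip Marx. 2022. "A Robust Test of Prejudice for Discrimination Experiments." *Management Science*, 68(6).

Mullainathan, Sendhil, and Ziad Obermeyer. 2022. "Diagnosing Physician Error: A Machine Learning Approach to Low-Value Health Care." *Quarterly Journal of Economics*, 137(2).

Pelletier, Mariane. 1998. "On the Almost Sure Asymptotic Behaviour of Stochastic Algorithms." *Stochastic Processes and their Applications*, 78(2).

Rambachan, Ashesh. 2022. "Identifying Prediction Mistakes in Observational Data." Version of October 3, 2022, whose numbering is used here. Published in *Quarterly Journal of Economics*, 139(3), 2024.

Tsakas, Elias. 2023. "Belief Identification by Proxy." arXiv:2311.13394.

## A Omitted proofs

The constant $K$ may change from line to line. I use two standard facts about martingale differences (Hall and Heyde, 1980). First, a sum of $h$ differences bounded by one has fourth moment at most $Kh^2$. Second, if the conditional variances are $v_t$, then almost surely the sum converges when $\sum_t v_t<\infty$ and is $o(\sum_{t\le n}v_t)$ otherwise. I call the second fact the martingale strong law.

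### A.1 Section 2: expected utility maximization with learning

#### A.1.1 Proof of Lemma 2.1

By (2) and linearity, $q_{t-1}r_t(x,v,1)+(1-q_{t-1})r_t(x,v,0)=0$. Hence $r_t(x,v,y)(z)=\kappa_t^z\,(y-q_{t-1})$. Given $\mathcal F_{t-1}$ and $(X_t,V_t)$, the choice is determined and the case fails with probability $p$. Integrate over the outcome and use $q_{t-1}(1-p)=\delta_t\,p(1-q_{t-1})$. □

### A.2 Section 3: identifying prediction mistakes from the order of decisions

#### A.2.1 Proof of Lemma 3.1

Fix $z,z'$. All vectors below are restricted to these two coordinates, and $\wedge$ denotes the $(z,z')$ entry. Let $\zeta_t$ be the indicator vector of $Z_t$, and define

$$\xi_t=\zeta_t-\mathbb E_{t-1}\zeta_t=\zeta_t-f_{t-1},\qquad \nu_t=\mathbb E_{t-1}[f_t-f_{t-1}],\qquad \mu_t=f_t-f_{t-1}-\nu_t .$$

Both $\xi_t$ and $\mu_t$ are martingale differences. We have $|\xi_t|\le1$, $|\mu_t|\le K\gamma_t$ and $|\nu_t|\le d_t$.

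*Step 1: one case.* By Assumption 2(ii), $\Delta_t^u$ is conditionally independent of $\xi_t$. Therefore

$$\mathbb E_{t-1}[\xi_t(z)\mu_t(z')]=\mathbb E_{t-1}[\zeta_t(z)\Delta_t^\theta(z')]-\mathbb E_{t-1}[\zeta_t(z)]\,\mathbb E_{t-1}[\Delta_t^\theta(z')].$$

The last product is at most $d_t$ in absolute value. By Assumptions 2(i) and 3(i), $\Delta_t^\theta$ is within $K\gamma_t^2$ of $C_t\,DF(\theta_{t-1},u_t)H_t(X_t,V_t,Y_t^*)$. Integrating out $u_t$ shows that the first term is within $K\gamma_t^2$ of $\rho_t(z,z')$. Thus

$$\big|\mathbb E_{t-1}[\xi_t\wedge\mu_t]-\rho_t(z,z')+\rho_t(z',z)\big|\le K(\gamma_t^2+d_t). \tag{5}$$

Within the spells $\gamma_t\le\varepsilon$, so the sum of $\gamma_t^2$ over them is at most $\varepsilon T$. By Cauchy–Schwarz and Assumption 3(ii), the sum of $\mathbb E d_t$ over them is at most $(\varepsilon T)^{1/2}(LT)^{1/2}$. The errors in (5) therefore total at most $K\varepsilon^{1/2}T$ in expectation.

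*Step 2: one spell.* Number its cases $1,\dots,3h$. Write $U=N^2-N^1=\sum_t\alpha_t\zeta_t$ and $U'=N^3-N^1=\sum_t\alpha_t'\zeta_t$. On the three blocks, $\alpha$ equals $(-1,1,0)$ and $\alpha'$ equals $(-1,0,1)$. Let $\bar\alpha_s=\sum_{t>s}\alpha_t$ and $\bar\alpha_s'=\sum_{t>s}\alpha'_t$. Both are at most $h$ in absolute value.

We have $\zeta_t=f_0+\xi_t+\sum_{s<t}(\mu_s+\nu_s)$, and the weights sum to zero. Hence $U=U_\xi+U_\mu+U_\nu$, where

$$U_\xi=\sum_s\alpha_s\xi_s,\qquad U_\mu=\sum_s\bar\alpha_s\mu_s,\qquad U_\nu=\sum_s\bar\alpha_s\nu_s .$$

Let $Q=\sum_s d_s^2/\gamma_s^2$ over the spell. Since $h\gamma_s\le\varepsilon$,

$$\|U_\xi\|_{L^4}\le Kh^{1/2},\qquad \|U_\mu\|_{L^4}\le K\varepsilon h^{1/2},\qquad |U_\nu|\le\varepsilon\sum_s d_s/\gamma_s\le\varepsilon(3hQ)^{1/2}. \tag{6}$$

The same decomposition and bounds hold for $U'$.

*Step 3: the leading terms.* Condition on the start of the spell. Martingale differences at different dates are uncorrelated, and $\xi_s\wedge\xi_s=0$. So $U_\xi\wedge U_\xi'$ has conditional mean zero. Likewise, $U_\xi\wedge U'_\mu+U_\mu\wedge U_\xi'$ has the same conditional mean as

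$$\sum_s(\alpha_s\bar\alpha_s'-\bar\alpha_s\alpha_s')\,\mathbb E_{s-1}[\xi_s\wedge\mu_s].$$

In the first block, $\alpha_s=\alpha'_s=-1$ and $\bar\alpha_s=\bar\alpha_s'=s$, so the coefficient is zero. In the second, $\alpha_s=1$, $\alpha_s'=0$ and $\bar\alpha_s'=h$, so it is $h$. In the third, $\alpha_s=\bar\alpha_s=0$, so it is zero. Consequently

$$\frac1h\big(U_\xi\wedge U_\xi'+U_\xi\wedge U_\mu'+U_\mu\wedge U_\xi'\big)-\sum_{s\text{ in the middle block}}\mathbb E_{s-1}[\xi_s\wedge\mu_s]$$

is a martingale difference across spells. By (6), its second moment is at most $K$. Its sum over the spells has expected absolute value at most $KJ^{1/2}$.

*Step 4: the remaining terms.* These are $U_\mu\wedge U_\mu'/h$ and the terms that contain $U_\nu$ or $U_\nu'$. By (6), their expected absolute value is at most $K(\varepsilon^2+\varepsilon(\mathbb EQ)^{1/2}+\varepsilon^2\mathbb EQ)$. The values of $\mathbb EQ$ sum to at most $LT$ across spells. The total is therefore at most $K(\varepsilon^2J+\varepsilon(JT)^{1/2}+\varepsilon^2T)$. Since $2\varepsilon(JT)^{1/2}\le\varepsilon^{3/2}J+\varepsilon^{1/2}T$, Steps 1, 3 and 4 give (3).

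For independent careers, the martingale terms in Step 3 are orthogonal across careers, and the other bounds add. □

#### A.2.2 Proof of Theorem 3.1

In a standard spell that begins at $t$, we have $\varepsilon/2\le h\gamma_t\le\varepsilon$. Every case $s$ in the spell satisfies $1/\gamma_s\le1/\gamma_t+3h\le4/\gamma_t$. Hence

$$\varepsilon/8\le h\gamma_s\le\varepsilon . \tag{7}$$

It follows that $J\le 8T/(3\varepsilon)$. With $\varepsilon=T^{-1/2}$, the right side of (3) is at most $KT^{3/4}$. For later use, note that $\gamma_s$ is nonincreasing and falls by at most a factor of four within a spell. The middle block therefore carries at least one sixth of the spell's sum of $\gamma_s$.

Let $e_y=A(y,\varnothing)-R(y,\varnothing)$ for $y=0,1$. Since $R(\varnothing,y)=0$, we have $\mathbb E|e_y|\le KT^{3/4}$. Also $|\rho_t|\le L^2\gamma_t$, so $|\bar\delta(x)|\le L^2/c$ when $W(x)\ge cT$. If in addition $|e_1|\le cT/2$, then

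$$|\hat\delta(x)-\bar\delta(x)|=\frac{|e_0+\bar\delta(x)e_1|}{W(x)+e_1}\le\frac{2(|e_0|+L^2|e_1|/c)}{cT}.$$

Apply Markov's inequality to this bound and to the event $|e_1|>cT/2$. □

#### A.2.3 Proof of Theorem 3.2

*Step 1: localization.* For an integer $\ell\ge L$, consider the first $t$ at which $\|H_t\|>\ell\gamma_t$ or $\sum_{s\le t}d_s^2/\gamma_s^2>\ell T_t$. Whether this happens at $t$ is known at $t-1$. From that date on, set $H_t=0$ and $u_t=u_{t-1}$. The modified decision maker satisfies Assumptions 1–3 for all $n$ with constant $\ell$. She coincides with the original one on events that increase, as $\ell\to\infty$, to the event of regularity. We may therefore assume that Assumption 3 holds. In the same way, it suffices to work on the part of the event where $\liminf_t w_t(x)/\gamma_t>c$ for a fixed $c>0$.

*Step 2: a simultaneous error bound.* Put $j_k=k\log n$. Choose $\eta>0$ with $(2\eta)^{2/3}<c/8$, and let $k_0$ be the smallest power of two with $j_{k_0}\ge\eta T^{3/2}$. Then $k_0\to\infty$, and $j_{k_0}\le2\eta T^{3/2}$ for large $n$. Since $a>1/3$, we have $k_0=o(n)$ and $T_{k_0}=o(T)$.

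In family $k$, each spell multiplies the date by at least $1+3/(2k)$, so there are at most $2j_k$ spells. Lemma 3.1 applies for $k\ge k_0$ and large $n$ with

$$\varepsilon=n^{1-a}/k\le KT\log T/j_k\le1 .$$

Its bound is then at most $K(\log T)^{3/2}j_k^{1/2}$. By Markov's inequality, the probability that some entry of $A_k-(R_k-R_k^\top)$ exceeds $j_k^{7/12}$ in absolute value for some $k\ge k_0$ is at most

$$K(\log T)^{3/2}\sum_{k\ge k_0}j_k^{-1/12}\le K(\log T)^{3/2}\,T^{-1/8}\to0 .$$

Here $R_k$ is the matrix $R$ for family $k$, and the sum runs over powers of two. Work on the complement of this event.

*Step 3: the selected family.* In family $k_0$, the unused cases have a total $\gamma_t$ that is $o(T)$. The middle blocks again carry at least one sixth of the rest. So $R_{k_0}(1,\varnothing)\ge cT/7$ for large $n$, and $k_0$ meets the selection criterion. The selected $k$ is thus at least $k_0$. For this $k$, we have $A_k(1,\varnothing)\ge j_k^{2/3}\ge\eta^{2/3}T$, and all errors are $o(A_k(1,\varnothing))$.

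*Step 4: conclusion.* Since $\delta_t(x)\to\delta(x)$, we have $\rho_t(0,\varnothing)=-\delta(x)w_t(x)+o(\gamma_t)$. The sum of the $o(\gamma_t)$ terms over any subset of the first $n$ cases is $o(T)$, uniformly in the subset. With Step 3, this proves (i).

The three coordinates of $F$ in cell $x$ always add to $\mathbb P(X=x)$. Differentiating along the segment from $\theta_{t-1}$ to $\theta_{t-1}+H_t$ gives $\kappa_t^0+\kappa_t^1+\kappa_t^\varnothing=0$. Write $m=m(x)$. Up to $o(\gamma_t)$, we then have $\kappa_t^1=-m\kappa_t^\varnothing$ and $\kappa_t^0=-(1-m)\kappa_t^\varnothing$. By Lemma 2.1,

$$\rho_t(0,1)-\rho_t(1,0)=\big(\delta(x)m+1-m\big)w_t(x)+o(\gamma_t).$$

Hence $A_k(0,1)/A_k(1,\varnothing)\to1-m(1-\delta(x))$. Combining this with (i) proves (ii). □

#### A.2.4 Proof of Corollary 3.1

Let $\delta_\theta$ be her mistake in cell $x$ at state $\theta$. She releases exactly when $p(x,V)\le m_\theta$, where $m_\theta$ solves (4) with $\delta_\theta$ in place of $\delta(x)$. Moving from $\theta$ to $\theta'$ switches only cases whose true risk lies between $m_\theta$ and $m_{\theta'}$, all in the same direction. Therefore

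$$F(\theta',u)(1)-F(\theta,u)(1)=-m'\,\big[F(\theta',u)(\varnothing)-F(\theta,u)(\varnothing)\big]$$

for some $m'$ between those two values. Take $\theta=\theta_{t-1}$ and $\theta'=\theta+sH_t(x,v,y)$, divide by $s$, and let $s\downarrow0$. By continuity, $\kappa_t^1=-m_{\theta_{t-1}}\kappa_t^\varnothing$. Finally, $\delta_{\theta_{t-1}}=\delta_t(x)\to\delta(x)$, so $m_{\theta_{t-1}}$ converges to the solution $m(x)$ of (4). Since $\kappa_t^\varnothing=O(\gamma_t)$, this is the marginal failure rate. □

#### A.2.5 Proof of Proposition 3.1

Let $q_\infty$ be the limiting forecast. By (2),

$$\sum_y\omega(y)p(y\mid x,v)\,r_t(x,v,y)=\Big(\sum_{y'}\omega(y')p(y'\mid x,v)\Big)\sum_y(q_\infty-q_{t-1})(y\mid x,v)\,r_t(x,v,y).$$

This is $o(\gamma_t)$ uniformly in $v$, so $R_x\omega=o(T)$. By localization and Lemma 3.1, $A_x-R_x=O_P(T^{3/4})$ on the event. Hence $A_x\omega/T\to0$ in probability, while the second smallest singular value of $A_x/T$ stays away from zero. The component of $\omega$ orthogonal to the chosen eigenvector has length at most $\|A_x\omega\|_2/T$ divided by that singular value. □

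#### A.2.6 Proof of Proposition 3.2

Definition 1 gives $\gamma_s\le(1+D)\gamma_t$ for $t-D\le s\le t$. Hence $\mathbb E_{t-1}\zeta_t=f_{t-1}+O(\gamma_t)$, with a constant that depends on $L$ and $D$. Keep the definition $\xi_t=\zeta_t-\mathbb E_{t-1}\zeta_t$. Lemma 2.1 and Steps 1 and 3 of the proof of Lemma 3.1 are unchanged.

In Step 2, each of $U$ and $U'$ gains a term of size at most $K\Gamma$, where $\Gamma\le3\varepsilon$ is the spell's sum of $\gamma_s$. By (6), this adds at most $K(\Gamma h^{-1/2}+\varepsilon(\mathbb EQ)^{1/2})$ to the spell's expected error. The second term already appears in Step 4. By (7), the first sums to at most

$$K\varepsilon^{-1/2}\sum_t\gamma_t^{3/2}\le KT^{1/4}\Big(T\sum_t\gamma_t^2\Big)^{1/2}\le KT^{3/4}.$$

The rest of the proof of Theorem 3.1 applies. □

### A.3 Section 4: how much can a record reveal?

#### A.3.1 Proof of Theorem 4.1

In this proof, $K$ is an absolute constant. Let $\eta=c_1T^{-1/4}$, with $c_1\le1/5$ chosen in Step 4. The constant $c$ is chosen afterward, small enough that $\gamma_1\le\eta^2$ and $16\gamma_1<1$.

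I use the following fact. Suppose $\ell\ge2$, $\ell\gamma_1\le1$, $b\ge0$ and $v_0=0$. Then

$$v_t\le(1-\ell\gamma_t)v_{t-1}+b\gamma_t^2\ \text{ for all }t\quad\Longrightarrow\quad v_t\le2b\gamma_t/\ell\ \text{ for all }t. \tag{8}$$

This follows by induction, because $\gamma_{t-1}\le\gamma_t/(1-\gamma_t)$ and $(1-\ell\gamma_t)/(1-\gamma_t)\le1-\ell\gamma_t/2$.

*Step 1: construction.* Let $X$ be uniform on $\{-1,1\}$, let $Y^*$ be a fair coin, and let $V$ be uniform on $[-1,2]$, all independent. Detention gives utility zero. Release gives $v+s(x)-y$, where $|s(x)|\le1$. At a forecast $q$, the detention probability in cell $x$ is then $(1+q-s(x))/3$.

The first decision maker has $s\equiv0$ and forecasts $\phi_t$ in both cells, where

$$\phi_0=\tfrac12,\qquad\phi_t=\phi_{t-1}+8\gamma_tC_t(Y_t^*-\phi_{t-1}).$$

The second forecasts $q_t(x)=\theta_t+\eta x\theta_t(1-\theta_t)$, where

$$\theta_0=\tfrac12,\qquad\theta_t=\theta_{t-1}+8\gamma_tC_t\big(Y_t^*-q_{t-1}(X_t)\big).$$

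Both states remain in $(0,1)$, since $q_t\le2\theta_t$ and $1-q_t\le2(1-\theta_t)$. Assumptions 1, 2(i) and 3(i) hold for both.

The second decision maker's preferences slowly offset the difference between the two forecasts. Compute $\phi_t$ along her record. Put $G_t(x)=q_t(x)-\phi_t$ and $D_t=G_t-s_t$. Set $s_0=G_0$ and

$$s_t=s_{t-1}+\mathbb E_{t-1}[G_t-G_{t-1}]+\lambda_tD_{t-1},\qquad\lambda_t=\gamma_t/\eta^2\le1 .$$

Then $s_t$ is a function of the first $t-1$ records, which gives the independence in Assumption 2(ii). Her detention probability for case $t+1$ is $(1+\phi_t+D_t(x))/3$, and

$$D_0=0,\qquad D_t=(1-\lambda_t)D_{t-1}+G_t-\mathbb E_{t-1}G_t. \tag{9}$$

*Step 2: pathwise bounds.* We have

$$\theta_t-\phi_t=(1-8\gamma_tC_t)(\theta_{t-1}-\phi_{t-1})-8\gamma_tC_t\,\eta X_t\theta_{t-1}(1-\theta_{t-1}).$$

By induction, $|\theta_t-\phi_t|\le\eta/4$. Hence $|G_t|\le\eta/2$ and $|G_t-G_{t-1}|\le12\eta\gamma_t$. The innovation in (9) is thus at most $24\eta\gamma_t=24\eta^3\lambda_t$, so $|D_t|\le24\eta^3<1/4$. It follows, again inductively, that $|s_t|\le1$ and that release probabilities lie in $[1/4,3/4]$. Also $|s_t-s_{t-1}|\le36\eta\gamma_t$, which completes Assumption 2(ii).

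*Step 3: moments and trend.* Applying (8) to (9) with $\ell=\eta^{-2}$ gives

$$\mathbb E|D_t|^2\le K\eta^4\gamma_t. \tag{10}$$

Next, $\phi_t-\frac12=(1-8\gamma_tC_t)(\phi_{t-1}-\frac12)+8\gamma_tC_t(Y_t^*-\frac12)$, and $Y_t^*$ is independent of $C_t$ and the past. So $v_t=\mathbb E(\phi_t-\frac12)^2$ satisfies $v_t\le(1-2\gamma_t)v_{t-1}+16\gamma_t^2$.

Let $\bar\pi_t\ge1/4$ be her conditional probability of releasing case $t$. The release probabilities in the two cells differ by at most $|D_{t-1}|$, so

$$\mathbb E_{t-1}[\theta_t-\theta_{t-1}]=-8\gamma_t\bar\pi_t(\theta_{t-1}-\tfrac12)+O(\gamma_t|D_{t-1}|). \tag{11}$$

Expanding the square and using (10), $v_t=\mathbb E(\theta_t-\frac12)^2$ satisfies $v_t\le(1-2\gamma_t)v_{t-1}+K\gamma_t^2$. By (8),

$$\mathbb E(\phi_t-\tfrac12)^2+\mathbb E(\theta_t-\tfrac12)^2\le K\gamma_t. \tag{12}$$

The map $F$ is affine in the forecasts and in $s$, and the forecasts are quadratic in $\theta$. So (11) and the definition of $s_t$ give

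$$d_t\le K\gamma_t\big(|\theta_{t-1}-\tfrac12|+|\phi_{t-1}-\tfrac12|+\gamma_t+\eta^{-2}|D_{t-1}|\big).$$

By (10) and (12), $\mathbb E\,d_t^2/\gamma_t^2\le K\gamma_t$. This is Assumption 3(ii). The same estimates hold for the first decision maker, with $\theta=\phi$ and $D=0$.

*Step 4: the records are close.* Given the same past record, the two laws of the next record differ only in the detention probability. The difference is $D_t(x)/3$, and the first decision maker's probability lies in $[1/3,2/3]$. By the chain rule and (10), the Kullback–Leibler divergence of the second law from the first is at most

$$\tfrac12\sum_{t<n}\mathbb E|D_t|^2\le K\eta^4T=Kc_1^4 .$$

Choose $c_1$ so that this is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

*Step 5: the mistakes are far apart.* Take $x=1$. For the second decision maker, $\kappa_t^\varnothing=\frac43\gamma_t(1+\eta(1-2\theta_{t-1}))$. For the first, $\kappa_t^\varnothing=\frac43\gamma_t$. Both lie in $[\gamma_t,2\gamma_t]$. By Lemma 2.1,

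$$\bar\delta(1)=\frac{\bar q}{1-\bar q},\qquad W(1)=(1-\bar q)\sum_t a_t .$$

Here the sum runs over the middle blocks, $a_t\in[\gamma_t/16,\gamma_t/2]$, and $\bar q$ is the average of her forecasts in cell $1$ with weights $a_t$.

By (12), $\bar q$ is within $K\gamma_1^{1/2}$ in mean of $1/2$ for the first decision maker, and of $1/2+\eta/4$ for the second. For small $c$, it is within $\eta/16$ of that value with probability at least $7/8$. The two resulting ranges for $\bar\delta(1)$ are at least $\eta/8$ apart. The middle blocks have total $\gamma_t$ at least $(T-3)/6\ge T/12$, so $W(1)\ge cT$ on these events.

Compare $\tilde\delta$ with the midpoint of the gap between the two ranges. By Step 4, this test errs with probability at least $3/8$ for one of the two decision makers. For her, with probability at least $1/4$, both $W(1)\ge cT$ and $|\tilde\delta-\bar\delta(1)|\ge\eta/16$. Take $c\le c_1/16$. □

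#### A.3.2 Proof of Proposition 4.1

Keep the first decision maker from the previous proof. By (12), $\phi_t\to1/2$ in mean square. The convergence is also almost sure, since $(\phi_t-\frac12)^2+16\sum_{s>t}\gamma_s^2$ is a nonnegative supermartingale. So she is responsive and her mistake tends to one.

If (2) is dropped, keep her updating rule, multiply her forecast odds by $11/9$, and divide her utilities at $y=1$ by $11/9$. No choice changes.

For the other two cases, use the second decision maker with $\eta=1/5$. If independence is dropped, set $s_t=G_t$. Then $D_t=0$, the two laws coincide, and the bounds in Steps 2 and 3 continue to hold.

If Assumption 3(ii) is dropped, set $\lambda_t=1$. Then (9) gives $|D_t|\le24\eta\gamma_t$. For large $t_0$, the release probabilities stay in $[1/4,3/4]$, $|s_t-s_{t-1}|\le K\gamma_t$, and (12) still holds. The divergence in Step 4 is at most $K\sum_t\gamma_t^2\le K/t_0$ for every $n$, which bounds the distance between the infinite records.

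In both cases $q_t(1)\to1/2+1/20$ in probability, so the mistake in cell $1$ tends to $11/9$. □

### A.4 Section 5: are the mistakes of a Bayesian identified?

#### A.4.1 Proof of Lemma 5.1

By Lyapunov's theorem, there is a positive definite $\Pi$ such that $\Pi B+B^\top\Pi-\Pi$ is the identity matrix. Let $\Xi_t=e_t^\top\Pi e_t/\gamma_t$. Since $1/\gamma_t-1/\gamma_{t-1}\le1$,

$$\Xi_t-\Xi_{t-1}\le e_{t-1}^\top\Pi e_{t-1}+\frac{2}{\gamma_t}e_{t-1}^\top\Pi(e_t-e_{t-1})+O(\gamma_t).$$

Let $\chi_t=2\gamma_t^{-1}e_{t-1}^\top\Pi(e_t-\mathbb E_{t-1}e_t)$. On the event, for large $t$ and in the Euclidean norm,

$$\Xi_t-\Xi_{t-1}\le-(1-o(1))|e_{t-1}|^2+O(\gamma_t^{1/2}|e_{t-1}|)+O(\gamma_t)+\chi_t\le-\tfrac12|e_{t-1}|^2+O(\gamma_t)+\chi_t .$$

The martingale difference $\chi_t$ has conditional variance $O(|e_{t-1}|^2)$. By the martingale strong law, $\sum_{t\le n}\chi_t=O(1)+o(\sum_{t\le n}|e_{t-1}|^2)$. Sum the inequality and use $\Xi_n\ge0$. □

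#### A.4.2 Proof of Theorem 5.1

All statements hold almost surely for large $t$, and the constants $c,K>0$ may depend on the path. Let $\beta_t$ and $\Sigma_t$ be the posterior mean and covariance after case $t$.

*Step 1: the posterior concentrates.* The posterior density is proportional to $e^{-\Psi_t}$, where $\Psi_t$ is the prior's quadratic form plus the logistic losses of the released cases. This function is convex, and its second and third derivatives are bounded by $Kt$.

Release probabilities are bounded below, because $\psi>0$ and $\tau$ is bounded. By the martingale strong law, every record $(x,y)$ occurs at least $ct$ times among the first $t$ cases. The loss from a record $(x,1)$ is at least $(-g(x)^\top\beta)_+-K$. The loss from $(x,0)$ is at least $(g(x)^\top\beta)_+-K$. As the $g(x)$ span $\mathbb R^d$, we get $\Psi_t(\beta)\ge ct|\beta|-Kt$, while $\Psi_t(0)\le Kt$. The mode $\hat\beta_t$ is therefore bounded.

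On the unit ball around the mode, the Hessian of $\Psi_t$ has eigenvalues at least $ct$. By convexity, the posterior density of $z=t^{1/2}(\beta-\hat\beta_t)$ lies between

$$c\,e^{-K|z|^2}\quad\text{and}\quad K\,e^{-c\min\{|z|^2,|z|\}}. \tag{13}$$

Hence $\beta_t=\hat\beta_t+O(t^{-1/2})$, and the eigenvalues of $t\Sigma_t$ lie in $[c,K]$. The $j$th absolute central moment of the posterior is $O(t^{-j/2})$.

*Step 2: the updates.* Write $q=q_{t-1}(x,s)$. By Bayes' rule, observing outcome $y$ at $(x,s)$ changes the posterior mean of a function $\varphi(\beta)$ by

$$\frac{\operatorname{Cov}\big(\varphi(\beta),\Lambda_\beta(x,s)\big)}{q(1-q)}\,(y-q), \tag{14}$$

where the covariance is taken under the posterior at $t-1$. Let $\theta_t$ be the forecast function $q_t$, with the supremum norm. Then (14) gives Assumption 1. Assumption 2 holds because $\psi$ is bounded and Lipschitz and the utility function is fixed.

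Expand $\Lambda_\beta$ around $\beta_{t-1}$ and use Step 1. Uniformly in all arguments, $q_{t-1}=\Lambda_{\beta_{t-1}}+O(1/t)$, and this is bounded away from $0$ and $1$. With $q'=q_{t-1}(x',s')$, formula (14) becomes

$$H_t(x,v,y)(x',s')=q'(1-q')\,g(x')^\top\Sigma_{t-1}\,g(x)\,(y-q)+O(t^{-3/2}). \tag{15}$$

For $\varphi(\beta)=\beta$, it gives a revision $\Sigma_{t-1}g(x)(y-q)+O(t^{-3/2})$. Thus $\|H_t\|$ and all possible revisions of $\beta_{t-1}$ are $O(1/t)$, and

$$\mathbb E_{t-1}[\beta_t-\beta_{t-1}]=\Sigma_{t-1}\sigma(\beta_{t-1})+O(t^{-3/2}),\qquad t\,d_t=O\big(|\sigma(\beta_{t-1})|+t^{-1/2}\big). \tag{16}$$

*Step 3: convergence.* For each $(x,s)$, the quantity $\pi_\beta(p-\Lambda_\beta)$ depends on $\beta$ only through $g(x)^\top\beta$. Integrating it in this scalar and averaging over $(X,S)$ gives a function $\Phi$ with gradient $\sigma$ and bounded second derivatives. By (16),

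$$\Phi(\beta_t)-\Phi(\beta_{t-1})=\sigma(\beta_{t-1})^\top\Sigma_{t-1}\sigma(\beta_{t-1})+O(t^{-3/2})+\sigma(\beta_{t-1})^\top(\beta_t-\mathbb E_{t-1}\beta_t).$$

The last term has conditional variance $O(t^{-2})$, so its sum converges. Since $\Phi(\beta_t)$ is bounded, $\sum_t|\sigma(\beta_{t-1})|^2/t<\infty$.

Now $\sigma(\beta_t)$ changes by $O(1/t)$ per case. If $|\sigma(\beta_t)|\ge2\eta$ at a large date $t$, it stays above $\eta$ until date $(1+c\eta)t$. This contributes a fixed amount to the convergent sum, so it happens only finitely often. Hence $\sigma(\beta_t)\to0$. A bounded sequence with vanishing steps has a connected set of limit points. Since steady states are isolated, $\beta_t$ converges to one of them.

*Step 4: regularity.* There are at most countably many steady states. Fix a strongly stable one, $\beta^*$, and work on the event $\beta_t\to\beta^*$. Release probabilities converge uniformly to $\pi_{\beta^*}$, so the martingale strong law gives $\nabla^2\Psi_t(\beta^*)/t\to I(\beta^*)$. By the bound on third derivatives,

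$$\Psi_t(\hat\beta_t+t^{-1/2}z)-\Psi_t(\hat\beta_t)\to\tfrac12z^\top I(\beta^*)z .$$

Dominated convergence with (13) yields $t\Sigma_t\to I(\beta^*)^{-1}$.

By (16), Lemma 5.1 now applies to $e_t=\beta_t-\beta^*$ with $\gamma_t=1/t$ and $B=I^{-1}(I-M)$ evaluated at $\beta^*$. The eigenvalues of $B$ are real, and exceed $1/2$ because $I-2M$ is positive definite. Thus $\sum_{t\le n}|e_{t-1}|^2=O(\log n)$. The second part of (16) then gives $\sum_{t\le n}t^2d_t^2=O(\log n)$. The career is regular.

*Step 5: the limits.* Apply $DF$ to (15). Write $\Lambda=\Lambda_{\beta^*}$ and $c(x)=\mathbb P(X=x)\,g(x)^\top I(\beta^*)^{-1}g(x)>0$. Uniformly in $v$,

$$t\kappa_t^\varnothing(x,v)\to c(x)\,\mathbb E[\psi_{\beta^*}\Lambda(1-\Lambda)\mid X=x],\qquad t\kappa_t^1(x,v)\to-c(x)\,\mathbb E[\psi_{\beta^*}\Lambda(1-\Lambda)\,p\mid X=x].$$

Neither limit depends on $v$, and the first is positive. Minus the ratio of the second to the first is a marginal failure rate. Substituting the first limit into Lemma 2.1 shows that $t\,w_t(x)$ has a positive limit, and that $\delta_t(x)$ converges to the stated ratio. Theorem 3.2 completes the proof. □
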